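\documentclass[review,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}

\title{Kronecker weights and exact thresholds for transport-driven instability in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which linear kinetics can be destabilized by heterogeneous diffusion or by stirring. Consider a bounded Lipschitz domain of dimension at least two with a no-flux boundary. We prove that the supremum of the growth rate over all smooth positive diffusivities, depending on the position and the species, equals the best bound given by a diagonal quadratic Lyapunov function. The same holds for steady, species-dependent incompressible flows with a small common diffusivity. No bound is imposed on the contrast of the diffusivities or the speed of the flows. The result for diffusion fails in dimension one. For Lipschitz nonlinear kinetics with an invariant box, again in dimension at least two, exponential stability that is uniform over all diffusivities is equivalent to the existence of a convex separable Lyapunov function with quadratic decrease. The proofs treat transport operators as the Kronecker weights used in the instability analysis of Markov jump linear systems. They also give the optimal value of the nonconvex problem of choosing skew-symmetric weights, once the order of the weights exceeds an explicit bound.
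\end{abstract}

\end{frontmatter}

\section{Introduction}

An equilibrium that is stable in a well-mixed system can lose its stability when the components move through space in different ways. Turing~\cite{Turing} discovered this effect for diffusion, and Rovinsky and Menzinger~\cite{RM} found it for uniform flows. For constant diffusivities, the question is whether $J-D$ is Hurwitz stable for every nonnegative diagonal matrix $D$, where $J$ is the Jacobian of the kinetics. Cross~\cite{Cross} answered it for at most three species. Conditions for more species are given in~\cite{SMM,VC}, and the matrix problem is surveyed in~\cite{Kushel}. Diffusivities that vary in space have been analyzed for particular profiles~\cite{BSM}, and species-dependent dispersal networks by perturbative and mean-field methods~\cite{Asllani,Kouvaris}.

One sufficient condition for stability covers all of these settings: the existence of a diagonal quadratic Lyapunov function. Its nonlinear counterpart is a convex Lyapunov function that is a sum of functions of one variable, often called an entropy, and this is a standard hypothesis for reaction--diffusion systems~\cite{Morgan}. For constant diffusivities the condition is known to be conservative~\cite{Cross}. Converse theorems for separable Lyapunov functions are available for classes of monotone systems~\cite{DIRR}. For general kinetics in heterogeneous media, we know of no converse and no exact instability criterion.

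Our approach starts from the instability analysis of Markov jump linear systems by Mei and Ogura~\cite{MO}, which builds on~\cite{OPJ}. They attach a matrix weight to each mode through a Kronecker sum, and search locally for skew-symmetric weights that maximize a spectral abscissa. A transport operator enters a reaction equation exactly as such a weight does. Constant coefficients give commuting weights, whereas heterogeneous media give noncommuting ones. This leads to two questions: how large a growth rate can weights produce, and can physical transport produce the same rate?

In this paper, we answer both questions. The best rate over skew-symmetric matrices of sufficiently large order is the bound given by block-diagonal Lyapunov functions. In dimension at least two, steady incompressible flows come arbitrarily close to this bound. Isotropic diffusion alone does so as well, if each species has its own diffusivity. Hence the existence of a destabilizing medium is decided by linear matrix inequalities, for any number of species. We also prove a nonlinear converse for Lipschitz kinetics with an invariant box: exponential stability that is uniform over the media forces the existence of an entropy.

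Several ingredients come from earlier work. The duality for diagonal stability is due to Barker, Berman, and Plemmons~\cite{BBP}, and its form with correlation matrices to Kraaijevanger~\cite{Kraaij}. Our result on matrix weights is a real, continuous-time analogue of the lifting theorem for the structured singular value~\cite{BFKT}; see also~\cite{PT,SS}. Those results allow general operators as perturbations, and our main task is to reach the same bound with local differential operators. For this we use Gaussian conditional expectations~\cite{Janson}, approximation by volume-preserving diffeomorphisms~\cite{BG}, and homogenization~\cite{MS,Tartar}.

Section~\ref{sec:analysis} describes the model and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:line} shows that one space dimension is not enough. Section~\ref{sec:nonlinear} treats nonlinear kinetics, and Section~\ref{sec:opt} returns to Markov jump linear systems.

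\subsection{Mathematical preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for Hilbert space and operator norms, and $\preceq$ for the semidefinite order. The Kronecker sum is $A\oplus B=A\otimes I+I\otimes B$, and $A^{\oplus p}$ is the Kronecker sum of $p$ copies of $A$. For a matrix or an operator with compact resolvent, $\mu(\cdot)$ is the supremum of the real parts of the eigenvalues. The standard unit vectors are $e_i$, and $\Theta=e_2e_1^\top-e_1e_2^\top$.

Throughout, $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary. Lebesgue measure is normalized so that $\Omega$ is a probability space. A \emph{medium} is a bounded measurable function $a\colon\Omega\to\R^{d\times d}$ whose symmetric part is uniformly positive definite. We let $W_a=\nabla\cdot(a\nabla)$ with the no-flux boundary condition. That is, $W_aw=g$ means that $w\in H^1(\Omega)$, $g\in L^2(\Omega)$, and
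\[
\int a\nabla w\cdot\nabla\psi=-\int g\psi\qquad\text{for all }\psi\in H^1(\Omega).
\]
The resolvent $R_a=(I-W_a)^{-1}$ is a compact contraction on $L^2(\Omega)$. A measure-preserving map $\pi\colon\Omega\to\Omega$, invertible or not, defines the isometry $U_\pi w=w\circ\pi$. The operator $U_\pi U_\pi^*$ is the conditional expectation given $\pi$.

The following form of Hurwitz's theorem is standard.

\begin{lemma}\label{lem:hurwitz}
Let $F_k$ and $F$ be holomorphic functions from a connected open subset of $\CC$ to the compact operators on a Hilbert space, with $F_k\to F$ locally uniformly in norm. Suppose that $I-F(z)$ is invertible for some $z$ and singular at $z=\lambda$. Then, for large $k$, the operator $I-F_k(\lambda_k)$ is singular at some points $\lambda_k\to\lambda$.
\end{lemma}

\begin{proof}
By the analytic Fredholm theorem, $I-F$ is invertible on every small circle around $\lambda$. For large $k$, the inverses of $I-F_k$ are uniformly bounded on such a circle. If they existed in the whole disc for infinitely many $k$, the maximum principle would bound them at $\lambda$, and $I-F(\lambda)$ would be invertible.
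\end{proof}

\section{Instability analysis}\label{sec:analysis}

Subsection~\ref{sec:model} introduces weighted systems and recalls the known upper bound on their growth rate. Subsection~\ref{sec:main} states that this bound is exact.

\subsection{Weighted systems}\label{sec:model}

Let $J=[J_{ij}]_{i,j=1}^N$ be a real matrix with $n\times n$ blocks. It describes the linearized kinetics of $N$ groups of $n$ species, where the members of a group move in the same way. The usual case is $n=1$.

\begin{definition}
A \emph{weight} on a complex Hilbert space $\mathcal H$ is a densely defined operator $W$ such that $\re\langle Ww,w\rangle\le0$ on its domain and $I-W$ has a compact inverse. Given weights $W_1,\dotsc,W_N$, the \emph{weighted system} is
\begin{equation}\label{eq:system}
\frac{du_i}{dt}=W_iu_i+\sum_{j=1}^NJ_{ij}u_j,\qquad u_i(t)\in\mathcal H^n,
\end{equation}
where $W_i$ acts on each of the $n$ components. Its generator is
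\[
\hat J=J\otimes I+\diag(I_n\otimes W_1,\dotsc,I_n\otimes W_N).
\]
\end{definition}

Skew-symmetric matrices are weights, and so are the operators $W_a$. We are mainly interested in the following two classes on $L^2(\Omega)$.

\begin{definition}
The class $\mathcal D$ of \emph{diffusions} consists of the operators $\nabla\cdot(\alpha\nabla)$, where $\alpha\in C^\infty(\overline\Omega)$ is a positive scalar function. For $\kappa>0$, the class $\mathcal F_\kappa$ of \emph{flows} consists of the operators $\kappa\Delta-v\cdot\nabla$, where $v\in C_c^\infty(\Omega;\R^d)$ and $\nabla\cdot v=0$. Both carry the Neumann boundary condition.
\end{definition}

These operators conserve mass and annihilate constants, so an equilibrium of the kinetics remains a uniform equilibrium in their presence. They generate analytic semigroups, and $\mu(\hat J)$ is the exponential growth rate of~\eqref{eq:system}. We compare it with
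\begin{equation}\label{eq:gamma}
\gamma(J)=\inf\bigl\{t:\ PJ+J^\top P\preceq2tP\text{ for some }P=\diag(P_1,\dotsc,P_N)\succ0\bigr\},
\end{equation}
where the $P_i$ are symmetric $n\times n$ matrices. This number can be approximated by bisection and semidefinite programming. We have $\gamma(J)\ge\mu(J)$, and $\gamma(J)<0$ means that $J$ is block-diagonally Lyapunov stable. The next proposition is the classical energy estimate.

\begin{proposition}\label{prop:upper}
For all weights, $\mu(\hat J)\le\gamma(J)$.
\end{proposition}

\begin{proof}
Let $\hat Ju=\lambda u$ with $u\ne0$, and let $(t,P)$ be feasible in~\eqref{eq:gamma}. Since $P_i^{1/2}$ commutes with $W_i$, we have $\re\langle W_iu_i,P_iu_i\rangle\le0$. Therefore $(\re\lambda)\langle u,Pu\rangle\le\re\langle Ju,Pu\rangle\le t\langle u,Pu\rangle$.
\end{proof}

With constant diffusivities, this bound can have the wrong sign.

\begin{example}\label{ex:1}
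Let $n=1$ and
\[
J=\begin{bmatrix}-1&-4&2\\4&-1&0\\0&2&-1\end{bmatrix}.
\]
For $D=\diag(x-1,y-1,z-1)$ with $x,y,z\ge1$, the characteristic polynomial of $J-D$ is
\[
\lambda^3+(x+y+z)\lambda^2+(xy+yz+zx+16)\lambda+xyz+16(z-1).
\]
It satisfies the Routh--Hurwitz conditions. Thus no constant diffusivities destabilize $J$ on any domain.

Now let $\Gamma$ be the Gram matrix of the planar unit vectors at angles $0$, $\pi/3$, and $\pi/6$. By the Schur product theorem, a pair $(t,P)$ that is feasible for $J$ is also feasible for the entrywise product $J\circ\Gamma$. The characteristic polynomial of this product is $(\lambda+1)^3+4(\lambda+1)-6$, which is negative at $\lambda=0.13$. Hence $\gamma(J)\ge\mu(J\circ\Gamma)>0.13$.
\end{example}

\subsection{Main result}\label{sec:main}

The gap disappears when the coefficients may vary in space.

\begin{theorem}\label{thm:main}
Let $d\ge2$.
\begin{enumerate}[(a)]
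\item If $n=1$, then
\[
\sup_{W_1,\dotsc,W_N\in\mathcal D}\mu(\hat J)=\gamma(J).
\]
\item For every $n$,
\[
\lim_{\kappa\downarrow0}\ \sup_{W_1,\dotsc,W_N\in\mathcal F_\kappa}\mu(\hat J)=\gamma(J).
\]
\end{enumerate}
In particular, some flows with a common diffusivity give~\eqref{eq:system} an exponentially growing solution if and only if $\gamma(J)>0$. For $n=1$, the same is true of diffusions.
\end{theorem}

\begin{example}
For the matrix of Example~\ref{ex:1}, every bounded planar Lipschitz domain carries three smooth positive diffusivities that give a growth rate above $0.13$. Such a rate can also be produced by three steady incompressible flows, with all species having the same constant diffusivity.
\end{example}

The coefficients that we construct oscillate on fine scales. We do not bound their contrast or the speed of the flows.

\section{Proof}\label{sec:proof}

We first extract a finite-dimensional certificate from~\eqref{eq:gamma}. We then identify operators that can be approximated by diffusions and flows. Finally, we realize the certificate as an eigenfunction for such operators.

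The first lemma is a variant, with equality constraints, of the duality in~\cite{BBP}. The rank reduction follows~\cite{Pataki}.

\begin{lemma}\label{lem:dual}
Let $m\ge(n+1)\sqrt N$ be an integer. There is a nonzero real $Nn\times m$ matrix $X$ such that the $n\times m$ blocks of $X$ and $Y=(J-\gamma(J)I)X$ satisfy
\begin{equation}\label{eq:XY}
X_iY_i^\top+Y_iX_i^\top=0,\qquad i=1,\dotsc,N.
\end{equation}
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(J)$ and $J_t=J-tI$. We claim that some $Z\succeq0$ of trace one makes all diagonal blocks of $J_\gamma Z+ZJ_\gamma^\top$ vanish. Otherwise, the compact convex set of these tuples of blocks is strictly separated from zero. This gives a symmetric block-diagonal $P$ with $PJ_\gamma+J_\gamma^\top P\prec0$. The inequality persists for $J_{\gamma\pm\epsilon}$ if $\epsilon>0$ is small. Since $J_{\gamma+\epsilon}$ is Hurwitz stable, Lyapunov's theorem gives $P\succ0$. The inequality for $J_{\gamma-\epsilon}$ then contradicts~\eqref{eq:gamma}.

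The matrices $Z$ in the claim form a compact convex set, cut out of the semidefinite cone by $Nn(n+1)/2+1$ linear equations. Take an extreme point $Z$, of rank $r$. The symmetric matrices supported on its range form a space of dimension $r(r+1)/2$. By extremality, no nonzero element of this space solves the homogeneous equations. Thus $r(r+1)\le Nn(n+1)+2\le m^2$, and we can write $Z=XX^\top$ with $m$ columns.
\end{proof}

The eigenvalue equation $\hat Ju=\lambda u$ is equivalent to
\begin{equation}\label{eq:res}
u_i=R_i\bigl(u_i+((J-\lambda I)u)_i\bigr),\qquad i=1,\dotsc,N,
\end{equation}
where $R_i=(I-W_i)^{-1}$. This form remains meaningful for limits of resolvents.

\begin{lemma}\label{lem:limit}
Let $W_i^k$ be weights with $(I-W_i^k)^{-1}\to R_i$ in norm as $k\to\infty$, and let $\hat J_k$ be the corresponding generators. If~\eqref{eq:res} has a nonzero solution, then $\hat J_k$ has eigenvalues converging to $\lambda$.
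\end{lemma}

\begin{proof}
The operator $R=\diag(I_n\otimes R_i)$ is compact. It satisfies $\re\langle Rg,g\rangle\ge\norm{Rg}^2$, because resolvents of weights do. Hence $u=R(u+(J-zI)u)$ implies $\re\langle u,(J-zI)u\rangle\ge0$, which forces $u=0$ for real $z>\norm J$. Apply Lemma~\ref{lem:hurwitz} to $F(z)=R(J+(1-z)I)$.
\end{proof}

We use the following standard facts on the H-convergence of uniformly bounded and uniformly coercive media $a_k$ to a medium $a$. They do not require symmetry; see~\cite{Tartar}.
\begin{enumerate}[(H1)]
\item If $w_k\to w$ weakly in $H^1$ and $\nabla\cdot(a_k\nabla w_k)$ is bounded in $L^2$, then $a_k\nabla w_k\to a\nabla w$ weakly in $L^2$.
\item Convergence almost everywhere implies H-convergence. H-convergence can be checked separately on finitely many open sets that cover $\Omega$ up to a null set.
\item Let $a_k$ alternate between constant matrices $a_+$ and $a_-$ on slabs of width $1/k$ with unit normal $\nu$. The H-limit is given by $aq=(a_+q_++a_-q_-)/2$ for $q\in\R^d$. Here $q_\pm=q\pm\tau\nu$, and $\tau$ is determined by $\nu\cdot a_+q_+=\nu\cdot a_-q_-$.
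\end{enumerate}
The first part of the next lemma is essentially due to Marino and Spagnolo~\cite{MS}. The second is an iterated form of shear dispersion~\cite{Taylor}.

\begin{lemma}\label{lem:homog}
Let $d\ge2$ and let $a$ be a medium. If $a$ is symmetric, then $R_a$ is a norm limit of resolvents of operators in $\mathcal D$. For any $a$ and every sufficiently small $\kappa>0$, it is a norm limit of resolvents of operators in $\mathcal F_\kappa$.
\end{lemma}

\begin{proof}
H-convergence implies norm convergence of the resolvents. Indeed, let $g_k\to g$ weakly in $L^2$. The functions $R_{a_k}g_k$ are bounded in $H^1$, and (H1) identifies every weak limit point as $R_ag$. By Rellich's theorem, $R_{a_k}g_k-R_ag_k\to0$ in $L^2$. Since the weakly convergent sequence was arbitrary, $\norm{R_{a_k}-R_a}\to0$.

By averaging over fine grids and using (H2), we may assume that $a$ is piecewise constant. We simplify its values by applying (H3) on each piece.

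For the first assertion, let a value $a$ have largest eigenvalue $\alpha$, and let $e$ be a unit eigenvector with eigenvalue $(1-t^2)\alpha$, where $0<t<1$. Put $a_\pm=(1\pm t)(a+t^2\alpha ee^\top)$ and $\nu=e$. Then (H3) gives $\tau=-t\,e\cdot q$, and the limit is $a$. The largest eigenvalue of $a_\pm$ has higher multiplicity than that of $a$. After at most $d-1$ steps, all values are scalar. We then mollify and use (H2).

For the second assertion, let $\kappa$ be below the coercivity constant of the medium. A value whose symmetric part is not $\kappa I$ can be written as
\[
a=a_0+s\,ee^\top,\qquad a_0=\kappa I+H+S,
\]
where $s>0$, $|e|=1$, $H\succeq0$, $He=0$, and $S$ is skew-symmetric. Since $d\ge2$, there is a unit vector $\nu\perp e$ with $(\kappa I+H)\nu=\alpha\nu$ for some $\alpha>0$. Put
\[
a_\pm=a_0\pm t(e\nu^\top-\nu e^\top),\qquad t=\sqrt{s\alpha}.
\]
Then (H3) gives $\tau=t\,e\cdot q/\alpha$, and the mean flux is $a_0q+t\tau e=aq$. The symmetric part of $a_\pm-\kappa I$ has lower rank than that of $a-\kappa I$. After at most $d$ steps, the medium has the form $\kappa I+S(x)$ with $S(x)$ skew-symmetric. By (H2), we may take $S$ smooth and compactly supported. Then $\nabla\cdot(S\nabla w)=-v\cdot\nabla w$ with $v_l=-\sum_j\partial_jS_{jl}$, and $v$ is divergence free.
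\end{proof}

The next lemma allows us to rearrange the medium of each group independently. The approximation of maps in its proof is known~\cite{BG}; we include an argument that applies to our domains.

\begin{lemma}\label{lem:rearr}
Let $d\ge2$, let $a$ be a medium, and let $\pi\colon\Omega\to\Omega$ preserve measure. Then $U_\pi R_aU_\pi^*$ is a norm limit of resolvents $R_{b_k}$ of media $b_k$. These can be taken symmetric if $a$ is symmetric.
\end{lemma}

\begin{proof}
We first construct volume-preserving diffeomorphisms $\Phi_k$, equal to the identity near $\partial\Omega$, such that $U_{\Phi_k}\to U_\pi$ strongly.

Such a diffeomorphism can exchange two grid cubes with a common face, up to a set of arbitrarily small measure, while fixing everything outside them. To see this, write their union as the product of a planar rectangle and a cube of dimension $d-2$. Choose a smooth centrally symmetric convex set that nearly fills the rectangle, and use its squared gauge as a stream function. All nonconstant orbits have the same period, and the flow over half a period is the half-turn. Cutting off the stream function near the center, near the boundary, and in the other variables gives the exchange. By composition, every permutation of a face-connected family of cubes can be realized up to arbitrarily small measure.

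Choose a face-connected family of small grid cubes $Q_j\subset\Omega$ that nearly fills $\Omega$. Let $m_{jl}$ be the measure of $Q_j\cap\pi^{-1}(Q_l)$. Subdivide the cubes into much smaller ones of measure $\delta$. The row and column sums of $[m_{jl}]$ are at most the measure of one $Q_j$. Hence some permutation of the small cubes sends at least $\lfloor m_{jl}/\delta\rfloor$ of them from $Q_j$ to $Q_l$, for all $j$ and $l$. Realizing these permutations on finer and finer grids gives $\int g\,(h\circ\Phi_k)\to\int g\,(h\circ\pi)$ for all $g,h\in C(\overline\Omega)$. Thus $U_{\Phi_k}\to U_\pi$ weakly. The convergence is strong because all these operators are isometries.

A change of variables gives
\[
U_{\Phi_k}R_aU_{\Phi_k}^*=R_{b_k},\qquad b_k=(D\Phi_k)^{-1}(a\circ\Phi_k)(D\Phi_k)^{-\top}.
\]
Since $R_a$ and $R_a^*$ are compact, these operators converge in norm to $U_\pi R_aU_\pi^*$.
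\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\gamma=\gamma(J)$ and fix $\eta>0$. By Proposition~\ref{prop:upper} and Lemmas~\ref{lem:limit} and~\ref{lem:homog}, it suffices to find media, symmetric when $n=1$, for which $\hat J$ has an eigenvalue with real part greater than $\gamma-\eta$.

Let $\mu_0=\max_i\mu(J_{ii})$, attained at $i=1$, say. Suppose first that $\gamma\le\mu_0$. On $\mathcal H=\CC$, take $W_1^k=-1/k$ and $W_i^k=-k$ for $i\ne1$. The limiting resolvents are $R_1=1$ and $R_i=0$, so Lemma~\ref{lem:limit} gives eigenvalues approaching those of $J_{11}$. These scalar weights are the restrictions of positive multiples of the Neumann Laplacian to a nonconstant eigenfunction. This settles the case, and we assume from now on that $\gamma>\mu_0$.

\emph{Step 1: a finite-dimensional eigenvalue problem.}
Take $X$ and $Y$ from Lemma~\ref{lem:dual}. Factor $X_i=B_iE_i^\top$, where $E_i$ has orthonormal columns and $B_i$ has full column rank. Both are empty if $X_i=0$. Equation~\eqref{eq:XY} becomes
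\[
B_i(Y_iE_i)^\top+(Y_iE_i)B_i^\top=0.
\]
Multiplying by a right inverse of $B_i^\top$ shows that $Y_iE_i=B_iS_i$ for some $S_i$. Substituting back shows that $S_i$ is skew-symmetric. Put $\Gamma_{ji}=E_j^\top E_i$, so that $\Gamma\succeq0$ has identity diagonal blocks. By the definition of $Y$,
\begin{equation}\label{eq:finite}
\sum_{j}J_{ij}B_j\Gamma_{ji}-B_iS_i=\lambda B_i,\qquad i=1,\dotsc,N,
\end{equation}
holds with $\lambda=\gamma$. We make all blocks $n\times n$ by padding $B_i$ and $S_i$ with zeros and adding an identity direct summand to $\Gamma$.

Now replace $\Gamma$ by $(1-\delta)\Gamma+\delta I$ with a small $\delta>0$, so that $\norm{\Gamma_{ij}}<1$ for $i\ne j$. Also replace each $S_i$ by a nearby real skew-symmetric matrix with eigenvalues in $\ii\mathbb Q$. By continuity of eigenvalues, \eqref{eq:finite} still has a nonzero complex solution $(B_i)$, for some $\lambda$ with
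\begin{equation}\label{eq:half}
\re\lambda>\max(\mu_0,\gamma-\eta).
\end{equation}

\emph{Step 2: a Gaussian model on $\Omega$.}
Fill $\Omega$, up to a null set, with countably many disjoint open balls. Let $2\pi/\omega_i$ be the least period of $e^{tS_i}$, with $\omega_i=0$ if $S_i=0$. Consider the flow that rotates every ball about its center by $e^{t\omega_i\Theta}$. Let $G_i$ be the generator of the unitary group that it induces on $L^2(\Omega)$.

There is a measure isomorphism $\iota_i$ from $\R^n$, with the standard Gaussian measure, to $\Omega$ that conjugates $e^{-tS_i}$ to this flow. If $S_i=0$, any isomorphism will do. Otherwise, both flows are almost everywhere free circle actions whose orbits are null sets. A Borel cross-section identifies each space with the product of the circle and an atomless standard probability space, and any two spaces of the latter kind are isomorphic~\cite{Kechris}.

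Let $(\xi_1,\dotsc,\xi_N)$ be a centered Gaussian vector with covariance $\Gamma$, defined on the probability space $\Omega$. The map $\pi_i=\iota_i\circ\xi_i$ preserves measure. Write $U_i=U_{\pi_i}$ and $w_i(x)=B_i\iota_i^{-1}(x)$. Since $\mathbb E[\xi_j\mid\xi_i]=\Gamma_{ji}\xi_i$, we have
\[
U_i^*U_jw_j=B_j\Gamma_{ji}\iota_i^{-1},\qquad G_iw_i=-B_iS_i\iota_i^{-1}.
\]
Therefore~\eqref{eq:finite} gives
\begin{equation}\label{eq:gauss}
\lambda w_i=G_iw_i+J_{ii}w_i+\sum_{j\ne i}J_{ij}U_i^*U_jw_j.
\end{equation}
For $i\ne j$, the operator $U_i^*U_j$ is compact. Indeed, in the Gaussian coordinates it preserves the finite-dimensional space of Hermite polynomials of each degree $k$, and its norm there is at most $\norm{\Gamma_{ij}}^k$; see~\cite[Chapter~4]{Janson}.

\emph{Step 3: adding diffusion.}
On the ball with center $x_0$ and radius $r$, put $\psi(x)=(r^2-|x-x_0|^2)/2$. For $\epsilon>0$, define the medium $a_i^\epsilon=\epsilon I+\omega_i\psi\Theta$, and write $W_i^\epsilon=W_{a_i^\epsilon}$ and $W_i^0=G_i$. On smooth functions with compact support in the union of the balls, $W_i^\epsilon=\epsilon\Delta+G_i$. These functions are dense and invariant under the rotations, so they form a core for $G_i$. By the Trotter--Kato theorem~\cite{EN}, the contractions $e^{tW_i^\epsilon}$ converge strongly to $e^{tG_i}$ as $\epsilon\to0$.

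It follows that, on the half-plane $\re z>\mu_0$, the operators
\[
T_i^\epsilon(z)=(z-J_{ii}-W_i^\epsilon)^{-1}=\int_0^\infty e^{-zt}\,e^{tJ_{ii}}\otimes e^{tW_i^\epsilon}\,dt
\]
are locally bounded uniformly in $\epsilon$ and converge strongly to $T_i^0(z)$. Let $F_\epsilon(z)$ have zero diagonal blocks and off-diagonal blocks $T_i^\epsilon(z)(J_{ij}\otimes U_i^*U_j)$. By the compactness in Step~2, $F_\epsilon(z)\to F_0(z)$ in norm. The convergence is locally uniform, because the functions are holomorphic and locally bounded. The operator $I-F_0(z)$ is invertible for large real $z$, and it is singular at $\lambda$ by~\eqref{eq:gauss}. Lemma~\ref{lem:hurwitz} now gives $\epsilon>0$, a new $\lambda$ satisfying~\eqref{eq:half}, and a new nonzero $w$ that solves~\eqref{eq:gauss} with $W_i^\epsilon$ in place of $G_i$.

\emph{Step 4: realization by media.}
Put $u_i=U_iw_i$. Since $U_i^*U_i=I$, the last equation reads
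\[
(I-W_i^\epsilon)w_i=U_i^*\bigl(u_i+((J-\lambda I)u)_i\bigr).
\]
Thus $u\ne0$ solves~\eqref{eq:res} with $R_i=U_iR_{a_i^\epsilon}U_i^*$. Lemmas~\ref{lem:rearr} and~\ref{lem:limit} provide media for which $\hat J$ has an eigenvalue with real part greater than $\gamma-\eta$. If $n=1$, then every $S_i$ is zero, so these media are symmetric.
\end{proof}

\section{Dimension one}\label{sec:line}

For constant diffusivities, whether a matrix can be destabilized does not depend on the space dimension. The situation in heterogeneous media is different.

\begin{proposition}\label{prop:line}
For $n=1$ and $N=5$, there is a matrix $J$ with $\gamma(J)>0$ such that, on every bounded interval, $\sup_{W_1,\dotsc,W_5\in\mathcal D}\mu(\hat J)<0$.
\end{proposition}

By Theorem~\ref{thm:main}, diffusion destabilizes this matrix whenever $d\ge2$. The proof on the interval uses a test function that depends nonlinearly on the fluxes.

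\begin{lemma}\label{lem:test}
Let $B\in\R^{5\times2}$ and $M\in\CC^{5\times2}$ each have pairwise linearly independent rows. There are a Lipschitz map $G\colon\CC^5\to\CC^5$ and a constant $C$ such that
\[
|G_i(q)|\le C|q_i|,\qquad B^\top G(q+Mz)=B^\top G(q)+z
\]
for all $i$, $q\in\CC^5$, and $z\in\CC^2$.
\end{lemma}

\begin{proof}
Let $M^+$ be a left inverse of $M$, and let $\Pi=I-MM^+$. No nonzero vector in the range of $M$ is supported on two coordinates. Hence the vectors $\Pi e_k$ span five distinct complex lines. The map $\Pi(te_k)\mapsto M^+(te_k)$ is Lipschitz on their union, and we extend it to a Lipschitz map $\sigma$ on $\CC^5$. Then $\rho(q)=M^+q-\sigma(\Pi q)$ vanishes on the coordinate axes and satisfies $\rho(q+Mz)=\rho(q)+z$.

Let $\delta(q)$ be the second largest of the numbers $|q_i|$, counted with multiplicity, and let $D(q)=\diag(\min(|q_i|,\delta(q)))$. We have $|\rho|=O(\delta)$ and $\norm D=\delta$. Since two diagonal entries of $D$ equal $\delta$, we also have $B^\top DB\succeq c\delta I$ for a constant $c>0$. Define
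\[
G=DB(B^\top DB)^{-1}\rho
\]
where $\delta>0$, and $G=0$ elsewhere. Then $B^\top G=\rho$ and $|G_i|\le C\min(|q_i|,\delta)$. In particular, $G$ is continuous. The same estimates and the product rule bound its derivative almost everywhere on $\{\delta>0\}$, where it is locally Lipschitz. Hence $G$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
For $k=1,\dotsc,5$, put $\theta_k=k\pi/5$ and $c_k=2+\sin4\theta_k$. The $c_k$ are positive and distinct. Let $B$ have rows $\sqrt{2/5}\,(\cos\theta_k,\sin\theta_k)$, and let $Y=\diag(c_k)B\Theta$. From $\sum e^{2\ii\theta_k}=\sum c_ke^{2\ii\theta_k}=0$ and $\sum c_k=10$, we obtain $B^\top B=I$ and $B^\top Y=2\Theta$. Define
\[
J_0=YB^\top-BY^\top-2B\Theta B^\top-(I-BB^\top).
\]
Then $J_0B=Y$, and the symmetric part of $J_0$ is $-(I-BB^\top)$. The matrix $J_0BB^\top=YB^\top$ has zero diagonal. Taking the trace inner product of the inequality in~\eqref{eq:gamma} with $BB^\top$ gives $\gamma(J_0)\ge0$, and the choice $P=I$ gives equality.

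For every real $\omega$, the rows of $M=Y-\ii\omega B$ are pairwise independent. Indeed, in an eigenbasis of $\Theta$, the minor of rows $k\ne l$ vanishes only if
\[
(c_k-\omega)(c_l+\omega)=e^{2\ii(\theta_k-\theta_l)}(c_k+\omega)(c_l-\omega).
\]
The exponential is not real, so both real products must vanish. Their difference is $2\omega(c_k-c_l)$. This forces $\omega=0$ and then $c_kc_l=0$, which is false.

It suffices to prove that the supremum of the growth rates for $J_0$ is negative. We can then take $J=J_0+\eta I$ with a small $\eta>0$. The length of the interval plays no role, because it can be absorbed into the diffusivities.

Suppose instead that there is a sequence of diffusivities $\alpha_i$ and eigenpairs $(\lambda,u)$ with $\norm u=1$ and $\re\lambda\to0$. The energy identity is
\[
\sum_i\int\alpha_i|u_i'|^2+\norm{(I-BB^\top)u}^2=-\re\lambda\to0.
\]
The imaginary parts of $\lambda$ are bounded by $\norm{J_0}$, so we may assume that $\lambda\to\ii\omega$. Put $z=B^\top u$ and $q_i=-\alpha_iu_i'$. The flux $q$ vanishes at both endpoints, $\norm z\to1$, and
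\[
u=Bz+o(1),\qquad q'=(J_0-\lambda I)u=Mz+o(1)\qquad\text{in }L^2.
\]
Take $G$ from Lemma~\ref{lem:test}. The derivative $(G(q))'$ is bounded in $L^2$. The translation identity and the Lipschitz bound give $|B^\top(G(q))'-z|\le C'|q'-Mz|$ almost everywhere. Consequently $\int u^*(G(q))'\to1$. However, integration by parts gives
\[
\Bigl|\int u^*(G(q))'\Bigr|\le C\sum_i\int|u_i'|\,|q_i|=C\sum_i\int\alpha_i|u_i'|^2\to0,
\]
a contradiction.
\end{proof}

\section{Nonlinear kinetics}\label{sec:nonlinear}

Let $K=K_1\times\dotsb\times K_N$ be a product of closed intervals, bounded or not, with $0$ in its interior. Let $f\colon K\to\R^N$ have Lipschitz constant $L$ and satisfy $f(0)=0$. We assume that $K$ is \emph{invariant}: $f_i\le0$ on the upper face in direction $i$ and $f_i\ge0$ on the lower face, whenever these faces exist. The case $K=\R^N$ is included. Consider the real system
\begin{equation}\label{eq:nonlinear}
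\partial_tu_i=W_iu_i+f_i(u),\qquad u(0)\in L^2(\Omega;K).
\end{equation}

Operators $W$ in $\mathcal D$ or $\mathcal F_\kappa$ satisfy
\begin{equation}\label{eq:convex}
\int\phi(w)\,Ww\le0\qquad\text{for every nondecreasing Lipschitz function }\phi.
\end{equation}
We extend $f$ to $\R^N$ by composing it with the nearest-point projection $\Pi_K$. Then~\eqref{eq:nonlinear} has a unique global solution, and testing with $u-\Pi_Ku$ shows that it remains in $K$.

\begin{theorem}\label{thm:entropy}
Let $d\ge2$, and let $f$ be a Lipschitz kinetics with $f(0)=0$ on an invariant box $K$ as above. The following are equivalent.
\begin{enumerate}[(i)]
\item There are $C,\beta>0$ such that $\norm{u(t)}\le Ce^{-\beta t}\norm{u(0)}$ for all $W_1,\dotsc,W_N\in\mathcal D$ and all solutions of~\eqref{eq:nonlinear}.
\item Such an estimate holds, with common constants, for all $\kappa>0$ and all $W_1,\dotsc,W_N\in\mathcal F_\kappa$.
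\item There are convex functions $V_i\colon K_i\to\R$ with Lipschitz derivatives such that $V_i(0)=V_i'(0)=0$ and
\[
\sum_{i=1}^NV_i'(s_i)f_i(s)\le-|s|^2\qquad\text{for all }s\in K.
\]
\end{enumerate}
\end{theorem}

The key step is to show that, up to approximation, \eqref{eq:convex} is the only restriction on the pair $(w,Ww)$.

\begin{lemma}\label{lem:pair}
Let $d\ge2$. Let $w$ and $y$ be real simple functions on $\Omega$ such that $\int y\,\phi(w)\ge0$ for every nondecreasing $\phi$. Then there are symmetric media $a_k$ with $R_{a_k}(w+y)\to w$ in $L^2$.
\end{lemma}

\begin{proof}
Let $t_1<\dotsb<t_l$ be the values taken by $w$ on sets of positive measure. Divide $(0,1)$ into consecutive intervals $I_j$ whose lengths are the measures of the sets $\{w=t_j\}$. On $I_j$, let $\bar w=t_j$ and let $\bar y$ be the mean of $y$ over $\{w=t_j\}$. Apply the hypothesis to constants and to indicators of half-lines. It shows that $F(s)=\int_s^1\bar y$ is nonnegative and vanishes at $0$ and $1$.

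The function $F_\epsilon=\max(F-\epsilon,0)$ has compact support in $(0,1)$, and $-F_\epsilon'\to\bar y$ in $L^2$ as $\epsilon\to0$. Since $\bar w$ is nondecreasing, we can choose $h\in C_c^\infty(0,1)$ arbitrarily close to $\bar w$ in $L^2$ with $h'>0$ on the support of $F_\epsilon$.

Fill $\Omega$, up to a null set, with disjoint open coordinate cubes. Let $\sigma\colon\Omega\to(0,1)$ be the rescaled first coordinate in each cube, and select finitely many cubes that nearly fill $\Omega$. In a selected cube of side $\ell$, set
\[
\tilde w=\chi(x_2,\dotsc,x_d)\,h(\sigma),\qquad b=\ell^2F_\epsilon(\sigma)/h'(\sigma).
\]
Here $\chi$ is a smooth compactly supported cutoff close to $1$ in $L^2$, and $b=0$ where $F_\epsilon(\sigma)=0$. Outside the selected cubes, set $\tilde w=b=0$. For the medium $a=\delta I+b\,e_1e_1^\top$, we have
\[
W_a\tilde w=\delta\Delta\tilde w+\chi F_\epsilon'(\sigma)
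\]
in the selected cubes, and $W_a\tilde w=0$ elsewhere. Choosing $\delta>0$ last, we make $\tilde w$ and $-W_a\tilde w$ arbitrarily close to $\bar w\circ\sigma$ and $\bar y\circ\sigma$. Since $\norm{R_a}\le1$, the function $R_a((\bar w+\bar y)\circ\sigma)$ is then arbitrarily close to $\bar w\circ\sigma$.

Finally, define $\pi$ on each level set of the pair $(w,y)$ inside $\{w=t_j\}$ so that it sends the uniform distribution on that set to the uniform distribution on $\sigma^{-1}(I_j)$. Then $\pi$ preserves measure, and
\[
U_\pi(\bar w\circ\sigma)=w,\qquad U_\pi^*(w+y)=(\bar w+\bar y)\circ\sigma.
\]
Thus $U_\pi R_aU_\pi^*(w+y)$ is arbitrarily close to $w$. Lemma~\ref{lem:rearr} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Assume (iii). Taking $s=te_i$ gives $|V_i'(t)|\ge|t|/L$. Hence $\sum_iV_i(s_i)$ lies between two positive multiples of $|s|^2$. By~\eqref{eq:convex},
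\[
\frac{d}{dt}\int\sum_iV_i(u_i)\le-\norm u^2,
\]
which proves (i) and (ii).

Conversely, assume (i) or (ii). Choose $T>0$ with $Ce^{-\beta T}\le1/2$, and put $c=(2Te^{LT})^{-1}$. For nondecreasing functions $\phi_1,\dotsc,\phi_N$, write $\phi(s)=(\phi_i(s_i))_i$ and
\[
H_\phi(s)=|\phi(s)|^2+2\phi(s)\cdot f(s)+c^2|s|^2.
\]

\emph{Step 1: one function $\phi$ for each state.}
Let $w\colon\Omega\to K$ be simple. Let $\phi_i(w_i)$ be the $L^2$ projection of $-f_i(w)$ onto the closed convex cone of nondecreasing functions of $w_i$. Put $y=f(w)+\phi(w)$. Then each pair $(w_i,y_i)$ satisfies the hypothesis of Lemma~\ref{lem:pair}, and $\langle y,\phi(w)\rangle=0$.

By Lemmas~\ref{lem:pair} and~\ref{lem:homog}, there are tuples $W^k=(W_i^k)_i$ of the class under consideration such that $w^k=(I-W^k)^{-1}(w+y)\to w$. It follows that
\[
r^k=W^kw^k+f(w^k)\to-y+f(w)=-\phi(w).
\]
Let $u^k$ solve~\eqref{eq:nonlinear} with the weights $W^k$ and $u^k(0)=w$. Gronwall's inequality gives
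\[
\norm{u^k(T)-w^k}\le e^{LT}\bigl(\norm{w-w^k}+T\norm{r^k}\bigr).
\]
Since $\norm{u^k(T)}\le\norm w/2$, letting $k\to\infty$ yields $\norm{\phi(w)}\ge c\norm w$. Therefore
\begin{equation}\label{eq:average}
\int H_\phi(w)=c^2\norm w^2-\norm{\phi(w)}^2\le0.
\end{equation}

\emph{Step 2: one function $\phi$ for all states.}
Let $S\subset K$ be a finite product grid containing $0$. Minimize $\sum_{s\in S}\max(H_\phi(s),0)^2$ over the nondecreasing functions $\phi_i$ on the grid. This function is coercive, so a minimizer $\phi^*$ exists. Suppose that the minimum is positive, and let $p_s$ be probabilities proportional to $\max(H_{\phi^*}(s),0)$. By first-order optimality and convexity, $\phi^*$ also minimizes $\sum_sp_sH_\phi(s)$, and this minimum is positive. That contradicts~\eqref{eq:average} for a function $w$ with distribution $(p_s)$.

Hence $H_{\phi^*}\le0$ on $S$. This implies $|\phi^*(s)|\le2|f(s)|$, and in particular $|\phi_i^*(t)|\le2L|t|$ at the grid points. Extend $\phi_i^*$ to $K_i$ by rounding its argument toward zero to a grid point. The nondecreasing functions with $|\phi_i(t)|\le2L|t|$ form a compact set under pointwise convergence. By the finite intersection property, one such $\phi$ satisfies $H_\phi\le0$ on all of $K$. Thus $\phi(s)\cdot f(s)\le-c^2|s|^2/2$.

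\emph{Step 3: regularization.}
Put $\tilde\phi_i(t)=\epsilon^{-1}\int_{1-\epsilon}^1\phi_i(\theta t)\,d\theta$. This function is nondecreasing and tends to zero as $t\to0$. Differentiating the expression $(\epsilon t)^{-1}\int_{(1-\epsilon)t}^t\phi_i$ shows that its Lipschitz constant is at most $2L+4L/\epsilon$. Comparing $f(s)$ with $f(\theta s)$ gives
\[
\tilde\phi(s)\cdot f(s)\le\Bigl(2L^2\epsilon-\frac{c^2}{2}(1-\epsilon)^2\Bigr)|s|^2.
\]
For small $\epsilon$ the coefficient is negative. A common positive multiple of the functions $\int_0^t\tilde\phi_i$ then satisfies (iii).
\end{proof}

\section{Spectral optimization}\label{sec:opt}

We now return to matrix weights. Their optimization is nonconvex, but its value is again $\gamma(J)$, and it stops increasing at a finite order.

\begin{proposition}\label{prop:skew}
If $m\ge(n+1)\sqrt N$, the supremum of $\mu(\hat J)$ over real skew-symmetric $m\times m$ weights equals $\gamma(J)$.
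\end{proposition}

\begin{proof}
Take $X$ and $Y$ from Lemma~\ref{lem:dual}. By~\eqref{eq:XY}, the rows of $X_i+Y_i$ and those of $X_i-Y_i$ have the same Gram matrix. Hence an orthogonal matrix $O_i$ maps the former to the latter. Since $m>n$, we can choose $\det O_i=1$. The rows of $X$ then solve~\eqref{eq:res} with $\lambda=\gamma(J)$ and $R_i=(I+O_i)/2$.

The Cayley transforms $O=(I+W)(I-W)^{-1}$ of skew-symmetric matrices are dense in $SO(m)$, and they satisfy $(I+O)/2=(I-W)^{-1}$. Lemma~\ref{lem:limit} and Proposition~\ref{prop:upper} give the result.
\end{proof}

Consider the Markov jump linear system $dx/dt=A_{r(t)}x$, where $A_1,\dotsc,A_N$ are real $n\times n$ matrices and the Markov process $r$ has generator $Q$. Let $p$ be a positive integer, and let $A_{[p]}$ denote the generator induced by $A$ on the monomials of degree $p$. Mei and Ogura~\cite{MO} define $\mathcal V_m$ as the supremum of the spectral abscissa of
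\[
\hat{\mathcal T}=Q^\top\otimes I+\diag\bigl((W_1\oplus A_1)_{[p]},\dotsc,(W_N\oplus A_N)_{[p]}\bigr)
\]
over real skew-symmetric $m\times m$ matrices $W_i$. They show that $\mathcal V_m\ge0$ excludes exponential $p$th mean stability, and they estimate $\mathcal V_m$ by local optimization.

\begin{corollary}\label{cor:mjls}
Let $\mathcal T_p=Q^\top\otimes I+\diag(A_1^{\oplus p},\dotsc,A_N^{\oplus p})$, with blocks of order $n^p$. Then $\mathcal V_m\le\gamma(\mathcal T_p)$ for every $m$, with equality whenever
\[
m\ge(n^p+1)\sqrt N+p-1.
\]
In particular, $\mathcal V_m\ge0$ for some $m$ if and only if no block-diagonal $P\succ0$ satisfies $P\mathcal T_p+\mathcal T_p^\top P\prec0$.
\end{corollary}

\begin{proof}
The matrix $(W_i\oplus A_i)_{[p]}$ represents the restriction of $(W_i\oplus A_i)^{\oplus p}$ to symmetric tensors. After a reordering of tensor factors that does not depend on $i$, the latter matrix is $A_i^{\oplus p}\oplus W_i^{\oplus p}$. Since $W_i^{\oplus p}$ is skew-symmetric, Proposition~\ref{prop:upper} gives the upper bound.

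For the lower bound, take skew-symmetric $W_i$ of order $m-p+1$, and pad them with zeros to matrices $W_i'$ of order $m$. Then $W_i'\oplus A_i=\diag(W_i\oplus A_i,A_i,\dotsc,A_i)$ has $p$ diagonal blocks. The monomials of degree one in each of the corresponding groups of variables span a direct summand, on which $(W_i'\oplus A_i)_{[p]}$ acts as $W_i\oplus A_i^{\oplus p}$. Proposition~\ref{prop:skew}, applied to $J=\mathcal T_p$, completes the proof.
\end{proof}

\section{Conclusion}

Diagonal Lyapunov functions give the exact worst-case growth rate of linear kinetics under heterogeneous diffusion in dimension at least two, though not in dimension one. Block-diagonal ones do the same for steady incompressible stirring in dimension at least two, and for skew-symmetric Kronecker weights of sufficiently large order. For Lipschitz kinetics with an invariant box, a convex separable entropy is necessary as well as sufficient for exponential stability that is uniform over these media. Our arguments leave open the exact threshold in dimension one and the threshold for pure diffusion when several species share a diffusivity. They also do not determine how much contrast is needed to approach $\gamma(J)$.

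\begin{thebibliography}{99}

\bibitem{Turing} A.~M. Turing, The chemical basis of morphogenesis, Philos. Trans. R. Soc. Lond. B 237 (1952) 37--72.

\bibitem{RM} A.~B. Rovinsky, M.~Menzinger, Chemical instability induced by a differential flow, Phys. Rev. Lett. 69 (1992) 1193--1196.

\bibitem{Cross} G.~W. Cross, Three types of matrix stability, Linear Algebra Appl. 20 (1978) 253--263.

\bibitem{SMM} R.~A. Satnoianu, M.~Menzinger, P.~K. Maini, Turing instabilities in general systems, J. Math. Biol. 41 (2000) 493--512.

\bibitem{VC} E.~Villar-Sep\'ulveda, A.~R. Champneys, General conditions for Turing and wave instabilities in reaction-diffusion systems, J. Math. Biol. 86 (2023) 39; arXiv:2609.28036.

\bibitem{Kushel} O.~Y. Kushel, Unifying matrix stability concepts with a view to applications, SIAM Rev. 61 (2019) 643--729.

\bibitem{BSM} D.~L. Benson, J.~A. Sherratt, P.~K. Maini, Diffusion driven instability in an inhomogeneous domain, Bull. Math. Biol. 55 (1993) 365--384.

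\bibitem{Asllani} M.~Asllani, D.~M. Busiello, T.~Carletti, D.~Fanelli, G.~Planchon, Turing patterns in multiplex networks, Phys. Rev. E 90 (2014) 042814.

\bibitem{Kouvaris} N.~E. Kouvaris, S.~Hata, A.~D\'iaz-Guilera, Pattern formation in multiplex networks, Sci. Rep. 5 (2015) 10840.

\bibitem{Morgan} J.~Morgan, Global existence for semilinear parabolic systems, SIAM J. Math. Anal. 20 (1989) 1128--1144.

\bibitem{DIRR} G.~Dirr, H.~Ito, A.~Rantzer, B.~S. R\"uffer, Separable Lyapunov functions for monotone systems: constructions and limitations, Discrete Contin. Dyn. Syst. Ser. B 20 (2015) 2497--2526.

\bibitem{MO} W.~Mei, M.~Ogura, Kronecker weights for instability analysis of Markov jump linear systems, arXiv:1806.03364 (2018).

\bibitem{OPJ} M.~Ogura, V.~M. Preciado, R.~M. Jungers, Efficient method for computing lower bounds on the $p$-radius of switched linear systems, Systems Control Lett. 94 (2016) 159--164.

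\bibitem{BBP} G.~P. Barker, A.~Berman, R.~J. Plemmons, Positive diagonal solutions to the Lyapunov equations, Linear Multilinear Algebra 5 (1978) 249--256.

\bibitem{Kraaij} J.~F. B.~M. Kraaijevanger, A characterization of Lyapunov diagonal stability using Hadamard products, Linear Algebra Appl. 151 (1991) 245--254.

\bibitem{BFKT} H.~Bercovici, C.~Foias, P.~P. Khargonekar, A.~Tannenbaum, On a lifting theorem for the structured singular value, J. Math. Anal. Appl. 187 (1994) 617--627.

\bibitem{PT} K.~Poolla, A.~Tikku, Robust performance against time-varying structured perturbations, IEEE Trans. Automat. Control 40 (1995) 1589--1602.

\bibitem{SS} O.~M. Shalit, E.~Shamovich, A spectral radius for matrices over an operator space, arXiv:2501.01325 (2025).

\bibitem{Janson} S.~Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

\bibitem{BG} Y.~Brenier, W.~Gangbo, $L^p$ approximation of maps by diffeomorphisms, Calc. Var. Partial Differential Equations 16 (2003) 147--164.

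\bibitem{MS} A.~Marino, S.~Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}(x)D_j)$ con operatori $\sum D_j(\beta(x)D_j)$, Ann. Scuola Norm. Sup. Pisa 23 (1969) 657--673.

\bibitem{Tartar} L.~Tartar, The General Theory of Homogenization: A Personalized Introduction, Springer, 2009.

\bibitem{Pataki} G.~Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339--358.

\bibitem{Taylor} G.~I. Taylor, Dispersion of soluble matter in solvent flowing slowly through a tube, Proc. R. Soc. Lond. A 219 (1953) 186--203.

\bibitem{Kechris} A.~S. Kechris, Classical Descriptive Set Theory, Springer, 1995.

\bibitem{EN} K.-J. Engel, R.~Nagel, One-Parameter Semigroups for Linear Evolution Equations, Springer, 2000.

\end{thebibliography}

\end{document}
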